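# The Price of an Unknown Source in Successive Refinement and Multiple Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-length lossy compression of a real memoryless source of unknown distribution under quadratic distortion. The network has one encoder and finitely many decoders, each of which reads a subset of the messages and has no side information. Successive refinement and multiple descriptions are special cases. We ask how many extra nats one code needs to match, for every source with second moment at most $\sigma^2$, the best code of the same blocklength $n$ designed for that source. For fixed distortion levels below $\sigma^2$ and a fixed joint excess-distortion probability (JEP), the answer lies between $cn^{1/3}$ and $Cn^{1/3}(\log n)^{5/3}$ in every such network. Ignorance of the source is therefore free to second order, even in networks whose rate region is unknown. This conclusion fails under separate excess-distortion probabilities (SEP). For two-layer successive refinement, the worst-case price is at least $c\sqrt n$ for every fixed pair of tolerances, and it is at most $C\sqrt n\log n$ when the tolerances sum to less than one. The JEP achievability proof converts an arbitrary code into a universal one using subtractive dithers at several scales.

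## I. Introduction

In successive refinement [1], [2], an encoder describes a source sequence in layers, and a decoder that reads more layers must reproduce it more accurately. In multiple descriptions [3], the decoders read arbitrary subsets of the messages. Two performance criteria are common. The JEP is the probability that some decoder misses its distortion level. The SEP criterion constrains the failure probability of each decoder individually.

For a known source, second-order results for successive refinement appear in [4]–[6], and Gaussian multiple descriptions were recently studied in [7]. For a general source, even the first-order multiple descriptions region is open.

The codes in these works depend on the source distribution. Lapidoth [8] showed that a Gaussian codebook attains the Gaussian rate-distortion function for every ergodic source of a given second moment, and Zhou, Tan and Motani [9] refined his result. Bai, Wu and Zhou [10] extended this approach to successive refinement under both JEP and SEP, with the aim of performing well without knowing the distribution.

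The rates guaranteed in [8]–[10] are those of a Gaussian source. For any other source, they exceed its rate-distortion function by a constant per symbol. It is natural to ask how much of this loss is really caused by ignorance. Given only a bound on the second moment, can one code attain each source's *own* finite-blocklength performance? We show that the answer, at second order, depends on the criterion.

### A. Main Contributions

Under JEP, we determine the price of an unknown source up to a logarithmic factor, in every single-encoder network without side information. For fixed distortion levels below $\sigma^2$ and a fixed tolerance, it is of order $n^{1/3}$ nats up to that factor. The benchmark is the best code of the same blocklength, so no formula for the rate region is needed.

The result follows from a coding theorem for individual sequences. That theorem also gives universal codes with the optimal second-order performance for each finite-variance source. If $X^2$ has a finite exponential moment, the same codes have the optimal moderate and large deviations performance.

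Under SEP, we prove that uniform second-order universality is impossible, already for two-layer successive refinement. On some source sequences either decoder can be satisfied, but not both. The right choice depends on the source distribution more finely than $n$ samples can reveal. This costs order $\sqrt n$ nats, and the obstruction has no counterpart with a single decoder.

The main technical difficulty is to get below $\sqrt n$ under JEP. Describing the empirical distribution to accuracy $\eta$ takes about $1/\eta$ nats. Replacing the source by a nearby one then adds about $n\eta$ to the total distortion, by the triangle inequality. These costs balance at $\sqrt n$. We reduce the second cost to $n\eta^2$, simultaneously for all decoders and without any assumption on the code being converted.

### B. Other Related Works

First-order universal lossy coding is classical [11]. For one decoder and bounded real sources, Linder, Lugosi and Zeger [12] obtained an expected distortion redundancy of $O(\sqrt{\log n/n})$ per symbol, which is too large to resolve the dispersion term of [13]. Parametric classes are treated in [14] and [15], and multiresolution codes in [16].

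On a finite alphabet, sending the type makes a code universal at a cost of $O(\log n)$ nats; see [17], and [18] for countable alphabets. Asnani et al. [19] also convert network codes without examining their structure, but they obtain the Gaussian performance, at first order.

We use several established ideas: Ahlswede's covering by random permutations [20], subtractive dither [21], the blowing-up method [22], and contiguity [23]. The rare atoms in our JEP converse follow the lower bounds for lossless coding on infinite alphabets [24]. The SEP converse exploits a failure of successive refinability under quadratic distortion, a phenomenon exhibited by Chow and Berger [25].

### C. Organization of the Rest of the Paper

Section II defines the model and Section III states the results. Sections IV to VI contain the proofs, and Section VII concludes. Supporting lemmas are proved in the appendices.

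## II. Problem Formulation

### Notation

Logarithms are natural unless a base is shown, $[m]=\{1,\dots,m\}$, and $[0:m]=\{0,\dots,m\}$. We write $x$ for $(x_1,\dots,x_n)$ and $\|x\|$ for its Euclidean norm.

The constants $c,C>0$, those hidden in $O(\cdot)$, and the meaning of "large $n$" depend only on the network and its distortion levels, and on $\sigma^2$ and the tolerances where these appear. They never depend on the code sizes.

### A. Problem Formulation

A *network* has $L$ links and $K$ decoders. Decoder $k$ reads a nonempty set $\mathcal L_k\subseteq[L]$ of links and has distortion level $D_k>0$. Two-layer successive refinement has $\mathcal L_1=\{1\}$, $\mathcal L_2=\{1,2\}$ and $D_1>D_2$. The two-description problem has the link sets $\{1\}$, $\{2\}$ and $\{1,2\}$.

**Definition 1.** For $\mathbf M=(M_1,\dots,M_L)$, an $(n,\mathbf M)$-code consists of

- a possibly stochastic encoder from $\mathbb R^n$ to $\prod_\ell[M_\ell]$;
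- for each $k$, a decoder that maps the messages on the links in $\mathcal L_k$ to a vector $\hat X_k\in\mathbb R^n$.

For a random source vector $X$, the two criteria are

$$
\mathrm P_{\rm J}=\Pr\{\|X-\hat X_k\|^2>nD_k\text{ for some }k\},\qquad 
\mathrm P_k=\Pr\{\|X-\hat X_k\|^2>nD_k\}.
$$

A code *serves $x$ with slack $\delta$* if some choice of messages gives $\|x-\hat x_k\|^2\le nD_k+\delta$ for all $k$. It *serves* $x$ if this holds with $\delta=0$. In our achievability proofs, the encoder chooses such messages whenever they exist.

An $(n,\mathbf M')$-code has *overhead* $\Delta$ relative to $\mathbf M$ if $M'_\ell\le e^\Delta M_\ell$ for all $\ell$. A header of $\Delta$ nats that is repeated on every link has overhead $\Delta$ and reaches every decoder.

### B. Definitions of Fundamental Limits

Let $\mathcal P(\sigma^2)$ be the class of distributions on $\mathbb R$ with second moment at most $\sigma^2$. A source in this class has i.i.d. coordinates with such a distribution.

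**Definition 2.** The price $\Delta_{\rm JEP}(n,\varepsilon)$ is the infimum of all $\Delta$ with the following property. For every $\mathbf M$, there is a single code of overhead $\Delta$ that has $\mathrm P_{\rm J}\le\varepsilon$ for every source in $\mathcal P(\sigma^2)$ for which some $(n,\mathbf M)$-code has $\mathrm P_{\rm J}\le\varepsilon$.

The price $\Delta_{\rm SEP}(n,\varepsilon_1,\dots,\varepsilon_K)$ is defined in the same way, with the requirement that $\mathrm P_k\le\varepsilon_k$ for all $k$.

## III. Main Results

### A. A Universal Code for Individual Sequences

Call $x$ *$\mathbf M$-coverable* if some $(n,\mathbf M)$-code serves at least a fraction $n^{-2}$ of the $n!$ permutations of $x$. That code may depend on $x$. For $n\le B\le n^2$, let

$$
\mathcal D_B=\Big\{x:\ \max_i|x_i|\le n^2,\ \ \sum_{i}\min\{x_i^2,B^{2/3}\}\le B\Big\}.
$$

This set contains the ball $\{\|x\|^2\le B\}$.

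**Theorem 1.** *Fix a network. For all large $n$, all $B\in[n,n^2]$ and all $\mathbf M$, there is a code of overhead at most $CB^{1/3}(\log n)^{5/3}$ that serves every $\mathbf M$-coverable $x\in\mathcal D_B$ with slack $-1$.*

*Let $\mathcal A$ be the set that this code serves with slack $-1$. For every exchangeable $X$ and every $(n,\mathbf M)$-code $\mathcal C$,*

$$
\Pr\{X\notin\mathcal A\}\le\frac{\mathrm P_{\rm J}(\mathcal C)}{1-n^{-2}}+\Pr\{X\notin\mathcal D_B\}.\tag{1}
$$

Section IV proves Theorem 1. Taking $B=n^{5/4}$ and applying Markov's and Chernoff's inequalities to $\|X\|^2$ gives the following corollary. Here $\mathrm P^*_{\rm J}$ is the infimum of the JEP over all $(n,\mathbf M)$-codes for the given source.

**Corollary 2.** *Fix a network and any sequence of size vectors. There are codes of overhead $o(\sqrt n)$, which do not depend on the source, such that every memoryless source with finite second moment satisfies*

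$$
\mathrm P_{\rm J}\le(1+2n^{-2})\,\mathrm P_{\rm J}^*+n^{-1/4}\,\mathbb E[X_1^2].
$$

*If $\mathbb E[e^{\theta X_1^2}]<\infty$ for some $\theta>0$, the last term can be replaced by $e^{-\theta n^{5/4}}(\mathbb E[e^{\theta X_1^2}])^n$.*

An overhead of $o(\sqrt n)$ does not affect the rate constraints in the three regimes studied in [10]. Thus each finite-variance source attains its own second-order JEP region with a universal code. Under the exponential moment condition, it also attains its own optimal moderate deviations constant and JEP exponent.

### B. The Price under JEP

**Theorem 3.** *Fix a network, $\sigma^2>\max_kD_k$ and $\varepsilon\in(0,1)$. For all large $n$,*

$$
c\,n^{1/3}\le\Delta_{\rm JEP}(n,\varepsilon)\le C\,n^{1/3}(\log n)^{5/3}.
$$

Section V proves Theorem 3. The lower bound comes from a single decoder. Additional decoders and competing descriptions therefore raise the price by at most a logarithmic factor.

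### C. The Price under SEP

**Theorem 4.**

*i) Consider two-layer successive refinement with $\sigma^2>D_1>D_2>0$. For every $(\varepsilon_1,\varepsilon_2)\in(0,1)^2$ and all large $n$,*

$$
\Delta_{\rm SEP}(n,\varepsilon_1,\varepsilon_2)\ge c\sqrt n .
$$

*ii) In every network, if the tolerances are positive and $\sum_k\varepsilon_k<1$, then for all large $n$,*

$$
\Delta_{\rm SEP}(n,\varepsilon_1,\dots,\varepsilon_K)\le C\sqrt n\log n .
$$

Section VI proves Theorem 4. Part i) is a worst-case statement. Its proof uses two sources that depend on $n$ and share a five-point alphabet, with a first link of $\sqrt n$ nats. The bound holds even if the code is told that the source is one of these two.

## IV. Proof of the Universal Coding Theorem (Theorem 1)

### A. Preliminaries

We use Rogers' covering theorem [26] in the following form. For $n\ge9$ and $r'\ge r>0$, a ball of radius $r'$ in $\mathbb R^n$ can be covered by at most

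$$
Cn^3(r'/r)^n\tag{2}
$$

balls of radius $r$, where $C$ is an absolute constant.

**Lemma 5.** *Let $\mathcal X_0\subseteq[-n^2,n^2]^n$, $\delta\ge0$ and $p>0$. Suppose that a random code of fixed sizes serves each $x\in\mathcal X_0$ with slack $\delta$, with probability at least $p$. For large $n$, there is a deterministic code with an additional header of $\log(1/p)+C(\delta+\log n)$ nats that serves all of $\mathcal X_0$ with slack $-1$.*

The proof is in Appendix A.

### B. Cells and Representatives

Set

$$
\Delta_0=B^{1/3}(\log n)^{5/3},\qquad J=\lceil\log_2B^{1/3}\rceil,\qquad \eta=\frac1{2\lceil(B/\log n)^{1/3}\rceil},\qquad h_j=\eta2^j .
$$

Level $0$ is the interval $[-1,1)$. For $j\in[J]$, level $j$ is $[-2^j,-2^{j-1})\cup[2^{j-1},2^j)$. Cut level $j$ into half-open intervals of length $h_j$, called *ordinary cells*. Their number is

$$
N=(J+2)/\eta=O(\Delta_0/\log n).
$$

The rest of the real line is the *overflow cell*. We need three elementary facts.

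- A point $w$ of level $j$ satisfies $2^j\le2\max\{1,|w|\}$.
- A vector in $\mathcal D_B$ has at most $B^{1/3}$ overflow entries.
- The squares of its ordinary entries sum to at most $4B$.

The *signature* of $x$ lists the number of entries in each cell. It also lists the mean of the entries in each occupied ordinary cell, rounded down to a multiple of $n^{-2}$. There are $e^{O(\Delta_0)}$ signatures.

A *class* consists of all coverable vectors in $\mathcal D_B$ with a given signature. Since the signature can be sent in the header, it suffices to serve one nonempty class with overhead $O(\Delta_0)$.

Fix a representative $v$ of the class and an $(n,\mathbf M)$-code that witnesses its coverability. Permute the coordinates of this code uniformly at random and apply Lemma 5 with $p=n^{-2}$. We obtain a code $\mathcal C_v$ of overhead $O(\log n)$ that serves every permutation of $v$.

### C. Dithered Decoders

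Let $m=\lceil864n\eta^2\rceil+2K$. For each sign array $u=(u_{i,j})\in\{\pm1\}^{[n]\times[0:J]}$, we define a code $\mathcal C_u$. It carries the messages of $\mathcal C_v$. For each decoder, it also carries a header containing

- a set $\mathcal F\subseteq[n]$ with at most $m+B^{1/3}$ elements;
- a multiple of $1/n$ in $[-n^2,n^2]$ for each $i\in\mathcal F$;
- an integer $\bar t\in[0:n]$.

These headers take $O(\Delta_0)$ nats in total.

The decoder first computes its reproduction $y$ in $\mathcal C_v$. On $\mathcal F$ it outputs the header values. For $i\notin\mathcal F$ it outputs

$$
\hat x_i=y_i-\sum_{j=0}^{j_i}h_ju_{i,j},\qquad j_i=\max\{j\le J:\ 2^j\le2(|y_i|+\bar t+1)\}.\tag{3}
$$

The code $\mathcal C_u$ depends only on $v$ and $u$.

### D. Distortion Analysis

Fix any $x$ in the class. For an occupied ordinary cell $I$, let $\bar x_I$ and $\bar v_I$ be the cell means of $x$ and $v$. Then $|\bar x_I-\bar v_I|\le n^{-2}$. Consider the following auxiliary experiment.

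1. Let $X$ be a uniformly random permutation of $x$.
2. In each cell, assign the entries of $v$ uniformly at random to the positions that $X$ has in that cell, independently across cells. Call the resulting vector $V$.
3. Given $(X,V)$, draw independent signs $U_{i,j}$. If $V_i$ lies in an ordinary cell $I$ of level $j$, then $U_{i,j}$ has mean $(V_i-\bar v_I)/h_j\in[-1,1]$. All other signs have mean zero.

Given $V$, the entries of $X$ are uniformly and independently permuted within the cells, and $X$ is independent of $U$. We claim that

$$
\Pr\{\mathcal C_U\text{ serves }X\text{ with slack }\delta\}\ge\tfrac12,\qquad\delta:=4320\eta^2B+1=O(\Delta_0).\tag{4}
$$

Condition on $V$ and choose messages of $\mathcal C_v$ that serve it. Fix a decoder, with reproduction $Y$ and distortion level $D$. Put $e=V-Y$, so that $\|e\|^2\le nD$.

For large $n$ there are more than $m$ ordinary positions. Let $\mathcal F$ consist of the overflow positions and the $m$ ordinary positions with the largest $|e_i|$. Let $t$ be the smallest of these $m$ magnitudes. The header gives $\mathcal F$, the values $X_i$ on $\mathcal F$ to accuracy $1/n$, and $\bar t=\lceil t\rceil$. By construction,

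$$
|e_i|\le t\quad(i\notin\mathcal F),\qquad\sum_{i\notin\mathcal F}e_i^2\le nD-mt^2.\tag{5}
$$

Let $i\notin\mathcal F$, and let $I$ be the cell of $V_i$. Since $|V_i|\le|Y_i|+t$, the level of $I$ is at most $j_i$. Thus the sum in (3) includes the one biased sign at position $i$. Write

$$
X_i-\hat X_i=e_i+\xi_i,\qquad\xi_i=X_i-V_i+\sum_{j=0}^{j_i}h_jU_{i,j}.
$$

The bias of that sign cancels the dependence on $V_i$:

$$
\mathbb E[\xi_i\mid V]=(\bar x_I-V_i)+(V_i-\bar v_I)=\bar x_I-\bar v_I.\tag{6}
$$

Using $|Y_i|\le|V_i|+t$, we also have $|\xi_i|\le3h_{j_i}\le12\eta(|V_i|+t+1)$. Therefore

$$
\sum_{i\notin\mathcal F}\xi_i^2\le\sum_{i\notin\mathcal F}(3h_{j_i})^2\le\Gamma:=432\eta^2(5B+nt^2).\tag{7}
$$

It remains to control the cross term $\sum_{i\notin\mathcal F}e_i\xi_i$. By (6), its conditional mean is at most $\sqrt D/n$ in magnitude.

To bound its variance, consider $r\ge2$ numbers $w_1,\dots,w_r$ in an interval of length $h$, a uniform permutation $\pi$, and fixed weights $a_i$. With bars denoting averages,

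$$
\operatorname{Var}\Big(\sum_ia_iw_{\pi(i)}\Big)=\frac1{r-1}\sum_i(a_i-\bar a)^2\sum_i(w_i-\bar w)^2\le h^2\sum_ia_i^2 .
$$

Apply this in each cell with $a_i=e_i1\{i\notin\mathcal F\}$. Cells with one entry contribute no variance. Adding the variance of the independent signs gives

$$
\operatorname{Var}\Big(\sum_{i\notin\mathcal F}e_i\xi_i\,\Big|\,V\Big)\le\sum_{i\notin\mathcal F}e_i^2\Big(h_{j_i}^2+\tfrac43h_{j_i}^2\Big)\le t^2\Gamma .
$$

By Chebyshev's inequality, with conditional probability at least $1-1/(2K)$,

$$
2\sum_{i\notin\mathcal F}e_i\xi_i\le\frac{2\sqrt D}{n}+2t\sqrt{2K\Gamma}\le\frac12+2Kt^2+\Gamma .
$$

The positions in $\mathcal F$ contribute at most $1/2$ to the squared error. Combining this with (5) and (7),

$$
\|X-\hat X\|^2\le nD-mt^2+2Kt^2+2\Gamma+1\le nD+\delta .
$$

The last step uses the choice of $m$. Large errors force the decoder to subtract larger dithers, and correcting the $m$ largest errors pays for exactly this loss. A union bound over the decoders proves (4).

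### E. Making the Dither Independent of the Source

Condition on $X$. Consider an ordinary cell of level $j$ with $r\ge1$ positions, and the block of signs $U_{i,j}$ at these positions. Different blocks are independent. All signs outside the blocks are independent and uniform.

Each block is exchangeable. Hence a sign pattern with sum $S$ has probability at most $\binom r{(r+S)/2}^{-1}$. Its log-likelihood ratio relative to uniform signs is therefore at most

$$
\log(r+1)+r\,d_{\rm b}\Big(\frac{r+S}{2r}\,\Big\|\,\frac12\Big)\le\log(r+1)+\frac{S^2}{r},
$$

where $d_{\rm b}$ is the binary relative entropy.

Given $V$, the signs of the block are independent and their means sum to zero. Thus $\mathbb E[S^2\mid X]\le r$. Summing over the cells gives

$$
D(P_{XU}\,\|\,P_X\times\mathrm{Unif})\le N\big(1+\log(n+1)\big)=O(\Delta_0).\tag{8}
$$

Let $p$ be the probability of the event in (4) under $P_X\times\mathrm{Unif}$. By data processing, the left side of (8) is at least $\frac12\log(1/p)-\log2$. Hence $p\ge e^{-O(\Delta_0)}$, uniformly over the class.

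Now draw $u$ uniformly and permute the coordinates of $\mathcal C_u$ by an independent uniform permutation. This random code does not depend on $x$. It serves every member of the class with slack $\delta$, with probability at least $e^{-O(\Delta_0)}$. Lemma 5 gives the required deterministic code.

To prove (1), let $\mathcal N$ be the set of vectors for which $\mathcal C$ serves less than a fraction $n^{-2}$ of the permutations. Exchangeability gives $\mathrm P_{\rm J}(\mathcal C)\ge(1-n^{-2})\Pr\{X\in\mathcal N\}$. Every vector in $\mathcal D_B\setminus\mathcal N$ is coverable and so belongs to $\mathcal A$. ∎

## V. Proof of the Price under JEP (Theorem 3)

### A. Achievability

Take $B=(4\sigma^2+1)n$. The variables $B^{-2/3}\min\{X_i^2,B^{2/3}\}$ lie in $[0,1]$, and their means sum to at most $B^{1/3}/4$. Chernoff's and Markov's inequalities give, uniformly over $\mathcal P(\sigma^2)$,

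$$
\Pr\{X\notin\mathcal D_B\}\le e^{-B^{1/3}/2}+\sigma^2n^{-3}.\tag{9}
$$

If some $(n,\mathbf M)$-code has JEP at most $\varepsilon$, then (1) gives

$$
\varepsilon':=\Pr\{X\notin\mathcal A\}\le\varepsilon+O(n^{-2}).
$$

To remove the last term, let $\mathcal A^{r}$ be the set of vectors that differ from a member of $\mathcal A$ in at most $r$ coordinates, where $1\le r\le n$. A further header of $O(r\log n)$ nats can describe these coordinates to accuracy $1/n$. Since $\mathcal A$ is served with slack $-1$, the enlarged code serves

$$
\mathcal A^r\cap[-n^2,n^2]^n.\tag{10}
$$

Let $X^{(i)}$ be $X$ with coordinate $i$ independently resampled. The Efron–Stein inequality [27] gives

$$
\varepsilon'(1-\varepsilon')\le\sum_i\Pr\{X\notin\mathcal A,\ X^{(i)}\in\mathcal A\}\le n\Pr\{X\in\mathcal A^1\setminus\mathcal A\}.
$$

With $r=1$, the JEP is therefore at most

$$
\varepsilon'-\frac{\varepsilon'(1-\varepsilon')}n+\frac{\sigma^2}{n^3}\le\varepsilon-\frac{\varepsilon(1-\varepsilon)}n+O(n^{-2})\le\varepsilon .
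$$

### B. Converse

Choose a decoder whose link set is minimal under inclusion and whose distortion level $D$ is the smallest among decoders with that link set. Fix $\tau^2\in(D,\sigma^2)$ and an integer $G\ge e^{14}$. Put

$$
N=\lfloor c_0n^{1/3}\rfloor,\qquad N_\pm=N\pm N^{2/3}.
$$

For $g\in[0:G-1]^N$, define the atoms $a_j=\tau(G(N+j)+g_j)$, $j\in[N]$. Let

$$
X_i=\tau Z_i+A_i,
$$

where the $Z_i$ are standard Gaussian and $A_i$ equals each $a_j$ with probability $1/n$ and is zero otherwise. All these variables are independent. The second moment is at most $\tau^2+9\tau^2G^2N^3/n$, which is at most $\sigma^2$ for small $c_0$.

*A code that knows $g$.* Define $q=n+O(\sqrt n)$ by $\Pr\{\|Z\|^2>q\}=\varepsilon-1/n$. At most $(N_++1)(en)^{N_+}$ values of $A$ have at most $N_+$ nonzero entries. Around each of them, cover the ball of radius $\tau\sqrt q$ using (2). This takes at most

$$
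M=\Big\lceil Cn^3(N_++1)(en)^{N_+}\Big(\frac{\tau^2q}{nD}\Big)^{n/2}\Big\rceil
$$

codewords. By Chernoff's bound, the failure probability is at most $\varepsilon-1/n+e^{-N^{1/3}/3}\le\varepsilon$.

Give one link of the chosen decoder size $M$, and give its other links size one. Every other decoder either has the same links and a distortion level at least $D$, or reads an outside link. Make each outside link large enough to describe every covered vector within the smallest distortion level. These sizes can be chosen independently of $g$. For each $g$ they admit a code with JEP at most $\varepsilon$.

*A code that does not know $g$.* Draw $g$ uniformly. Let $\mathcal E$ be the event that all of the following hold:

- $A$ has between $N_-$ and $N_+$ nonzero entries, with at least $N/2$ distinct nonzero values;
- $\max_i|Z_i|<N/2$ and $\sum_{i:A_i\ne0}Z_i^2\le2N$;
- $\|Z\|^2\ge q-n^{1/4}$.

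The number of distinct nonzero values has mean at least $0.6N$. Its variance is at most $N$, since it is a sum of negatively correlated indicators. Chebyshev's and Chernoff's inequalities show that the first two conditions fail with probability $O(1/N)$.

The density of $\|Z\|^2$ is at least $c/\sqrt n$ on $[q-n^{1/4},q]$. Hence

$$
\Pr\{\mathcal E\}\ge\varepsilon-\frac1n+cn^{-1/4}-O(n^{-1/3})\ge\varepsilon+\frac c2n^{-1/4}.\tag{11}
$$

Each value of $A$ allowed by $\mathcal E$ has probability at most $n^{-N_-}G^{-N/2}$ after averaging over $g$.

On $\mathcal E$, the vector $X$ determines the support of $A$. On that support, $A/\tau$ is an integer vector within squared distance $2N$ of $X/\tau$. Since $\sum_{l\in\mathbb Z}e^{-(l-w)^2}\le3$ for every real $w$, at most $e^{2N}3^{N_+}$ values of $A$ are compatible with a given $X$.

The density of $X$ restricted to $\mathcal E$ is consequently at most

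$$
e^{2N}3^{N_+}\,n^{-N_-}G^{-N/2}\,(2\pi\tau^2)^{-n/2}e^{-(q-n^{1/4})/2}.
$$

With overhead $\Delta$, the chosen decoder can succeed only on a set of volume at most $e^{L\Delta}M(2\pi eD)^{n/2}$. Multiply these two bounds and use $(q/n)^{n/2}\le e^{(q-n)/2}$. We obtain

$$
\Pr\{\mathcal E\text{ and success}\}\le\exp\Big\{L\Delta+N\big(3+\log3-\tfrac12\log G\big)+o(N)\Big\}\le e^{L\Delta-2N}.
$$

If $\Delta\le N/L$, this bound and (11) show that the JEP averaged over $g$ exceeds $\varepsilon$. It then exceeds $\varepsilon$ for some $g$. Hence $\Delta_{\rm JEP}\ge N/L$. ∎

## VI. Proof of the Price under SEP (Theorem 4)

### A. Achievability

A code that meets the SEP constraints has JEP at most $\sum_k\varepsilon_k<1$. By (1) and (9), the set $\mathcal A$ of Section V-A then has probability at least $p_0=(1-\sum_k\varepsilon_k)/2$.

The Hamming distance from $X$ to $\mathcal A$ changes by at most one when one coordinate changes. The bounded differences inequality [27] therefore gives

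$$
\Pr\{X\notin\mathcal A^r\}\le e^{-2w^2/n}\qquad\text{for }r\ge\sqrt{\tfrac n2\log\tfrac1{p_0}}+w,\quad w>0 .
$$

For a suitable $r=O(\sqrt n)$, the code in (10) has JEP at most $\min_k\varepsilon_k$. Its overhead is $O(\sqrt n\log n)$. This proves part ii).

### B. Preliminaries for the Converse

Let $\mathcal X=\{0,\pm\frac12,\pm1\}$. Given $\lambda,a>0$ and a distribution $P_0$ on $\mathcal X$, with expectation $\mathbb E_0$, define

$$
Z(x)=\tfrac12\sum_{z=\pm a}e^{-\lambda(x-z)^2},\qquad d=\mathbb E_0\sum_{z=\pm a}\frac{e^{-\lambda(X-z)^2}}{2Z(X)}(X-z)^2,
$$

$$
s=\mathbb E_0[X^2],\qquad\jmath(x)=-\log Z(x)-\lambda d,\qquad R=\mathbb E_0[\jmath(X)].
$$

**Lemma 6.** *One can choose $\lambda$, $a$ and a symmetric $P_0$ of full support such that:*

*i) $d/s=D_2/D_1$, $s>1/2$ and $R>0$;*

*ii) the covariance matrix $\Sigma$ of $(X^2,\jmath(X))$ is nonsingular;*

*iii) there are an odd function $\varphi$ with $\rho:=\mathbb E_0[X\varphi(X)]=\mathbb E_0[\varphi(X)^2]>0$ and a constant $C_1>0$ such that*

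$$
\mathbb E_0\Big[\frac{e^{-\lambda(X-z)^2+t\varphi(X)}}{Z(X)}\Big]\le e^{C_1t^2}\qquad\text{for all }z,t\in\mathbb R.\tag{12}
$$

The proof is in Appendix B. After rescaling, we may assume $D_1=s$, $D_2=d$ and $\sigma^2>s$. For $x\in\mathcal X^n$, put

$$
S_1=\frac1{\sqrt n}\sum_i(x_i^2-s),\qquad S_2=\frac1{\sqrt n}\sum_i(\jmath(x_i)-R),\qquad S=(S_1,S_2)^{\mathsf T}.
$$

Call $x$ *typical* if its type is within $n^{-2/5}$ of $P_0$ in every entry.

**Lemma 7.** *Uniformly for $w\in[-2,0]$, the typical sequences with $S_2\le w$ can be covered by $\exp\{nR+w\sqrt n+O(n^{1/5})\}$ balls of squared radius $nd$.*

The proof is in Appendix C.

For $h$ in a fixed bounded subset of $\mathbb R^2$, define

$$
P_h(x)=P_0(x)\Big(1+n^{-1/2}h^{\mathsf T}\Sigma^{-1}\big(x^2-s,\ \jmath(x)-R\big)^{\mathsf T}\Big).
$$

For large $n$, this is a member of $\mathcal P(\sigma^2)$. Under $P_h^n$, the sequence is typical with probability tending to one, and $S$ converges in distribution to $\mathcal N(h,\Sigma)$. Moreover, uniformly on $\mathcal X^n$,

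$$
\log\frac{P_h^n(x)}{P_0^n(x)}=h^{\mathsf T}\Sigma^{-1}S+O(1).\tag{13}
$$

Since $S$ is tight under $P_h^n$, events of vanishing $P_0^n$-probability also have vanishing $P_h^n$-probability.

### C. Two Source-Aware Codes

Take $M_1=\lfloor e^{\sqrt n}\rfloor$ and $M_2=\lfloor e^{nR-\sqrt n}\rfloor$. Let $\gamma\in(0,\frac12\min\{\varepsilon_1,\varepsilon_2\})$ be a small constant to be chosen.

The first code uses the links separately. By (2), link 1 can cover the ball $\{S_1\le2s-n^{-1/4}\}$ at distortion $s$. By Lemma 7, link 2 can cover the typical sequences with $S_2\le-1-n^{-1/4}$ at distortion $d$. Choose $h$ so that, under $\mathcal N(h,\Sigma)$,

$$
\Pr\{S_1>2s\}=\varepsilon_1-\gamma,\qquad\Pr\{S_2>-1\}=\varepsilon_2/2.\tag{14}
$$

In the second code, decoder 1 outputs zero and succeeds when $S_1\le0$. The two links together cover the typical sequences with $S_2\le-n^{-1/4}$ for decoder 2. Choose $h'$ so that, under $\mathcal N(h',\Sigma)$,

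$$
\Pr\{S_1>0\}=\varepsilon_1/2,\qquad\Pr\{S_2>0\}=\varepsilon_2-\gamma.\tag{15}
$$

For large $n$, each of $P_h$ and $P_{h'}$ thus has an $(n,\mathbf M)$-code that meets the SEP constraints. The vectors $h$ and $h'$ stay bounded as $\gamma\to0$.

### D. Constraints on Every Code

Consider any code of overhead $\gamma\sqrt n/2$. It has at most $e^{(1+\gamma)\sqrt n}$ first-layer reproductions $y$, and at most $e^{nR+\gamma\sqrt n}$ pairs $(y,z)$ of reproductions. Let $\mathcal G_k$ be the event that decoder $k$ succeeds.

A symmetric variable $W$ with $\max W^2\le3\,\mathbb E[W^2]$ satisfies

$$
\mathbb E[W^{2l}]\le3^{l-1}(\mathbb E[W^2])^l\le(2l-1)!!\,(\mathbb E[W^2])^l ,
$$

and hence $\mathbb E[e^{tW}]\le e^{t^2\mathbb E[W^2]/2}$. Since $s>1/2$, this applies to $X$ under $P_0$. It also applies to $X-\theta\varphi(X)$ for a small fixed $\theta\in(0,1]$, whose second moment is at most $s-\theta\rho$.

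Define

$$
\Lambda=\frac{2\langle x,y\rangle-\|y\|^2}{2s},\qquad\Phi=\sum_i\varphi(x_i)y_i,\qquad\Psi=\sum_i\jmath(x_i)+\lambda\big(nd-\|x-z\|^2\big),
$$

and put $\vartheta=\rho/(4sC_1)$. For fixed $(y,z)$, the exponential of each left side below has $P_0^n$-expectation at most one. This follows from the preceding paragraph for (16)–(18), and from (12) for (19).

By Markov's inequality and a union bound, outside a set of $P_0^n$-probability at most $5e^{-\gamma\sqrt n}$, all reproductions of the code satisfy

$$
\Lambda\le(1+2\gamma)\sqrt n,\tag{16}
$$

$$
2\Lambda-\frac{\|y\|^2}{s}\le(1+2\gamma)\sqrt n,\tag{17}
$$

$$
\Lambda-\frac\theta s\Big(\Phi-\frac{\rho\|y\|^2}{2s}\Big)\le(1+2\gamma)\sqrt n,\tag{18}
$$

$$
\Psi+t\Phi-C_1t^2\|y\|^2\le nR+2\gamma\sqrt n,\qquad t\in\{0,\vartheta\}.\tag{19}
$$

Success of decoder 1 implies $\Lambda\ge\sqrt nS_1/(2s)$. Success of decoder 2 implies $\Psi\ge nR+\sqrt nS_2$. Outside the exceptional set, (16) and (19) therefore give

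$$
\mathcal G_1\subseteq\{S_1\le2s(1+2\gamma)\},\qquad\mathcal G_2\subseteq\{S_2\le2\gamma\}.\tag{20}
$$

We next find a region in which the two decoders conflict. For $\beta\ge\gamma$, let

$$
\mathcal Q=\{2s(1-\beta)\le S_1\le2s,\ \ -\beta\le S_2\le0\}.
$$

Suppose that both decoders succeed at a nonexceptional $x\in\mathcal Q$. Then $\Lambda\ge(1-\beta)\sqrt n$ and $\Psi\ge nR-\beta\sqrt n$. Inequalities (17), (18) and (19) give, respectively,

$$
\|y\|^2\ge s(1-4\beta)\sqrt n,\qquad\Phi\ge\frac{\rho\|y\|^2}{2s}-\frac{3s\beta}{\theta}\sqrt n,\qquad\vartheta\Phi-\frac{\vartheta\rho}{4s}\|y\|^2\le3\beta\sqrt n .
$$

Together these imply

$$
\frac{\vartheta\rho}4(1-4\beta)\le3\beta\Big(1+\frac{s\vartheta}\theta\Big).
$$

Fix $\beta\in(0,1/4)$ small enough that this inequality is false. The choice does not depend on $\gamma$. For every $\gamma\le\beta$, we conclude that

$$
P_0^n(\mathcal Q\cap\mathcal G_1\cap\mathcal G_2)\to0.\tag{21}
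$$

### E. Completing the Converse

Suppose that the code meets the SEP constraints for both $P_h$ and $P_{h'}$. Below, $C$ does not depend on $\gamma$, and the $o(1)$ terms are uniform over codes.

By (14) and (20), failures of decoder 1 on $\{S_1>2s(1+2\gamma)\}$ already have $P_h^n$-probability at least $\varepsilon_1-C\gamma-o(1)$. This set is disjoint from $\mathcal Q$, so

$$
P_h^n(\mathcal Q\cap\mathcal G_1^c)\le C\gamma+o(1).
$$

In the same way, (15) and (20) give

$$
P_{h'}^n(\mathcal Q\cap\mathcal G_2^c)\le C\gamma+o(1).
$$

By (13), both likelihood ratios are bounded above and below on $\mathcal Q$. The encoder is the same under all three sources. The last two bounds therefore also hold under $P_0^n$, with a larger $C$. Adding (21) yields

$$
P_0^n(\mathcal Q)\le C\gamma+o(1).
$$

Since $\Sigma$ is nonsingular, $P_0^n(\mathcal Q)$ converges to a positive number that does not depend on $\gamma$. This is a contradiction for small $\gamma$. Hence $\Delta_{\rm SEP}\ge\gamma\sqrt n/2$ for all large $n$. ∎

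## VII. Conclusion

For sources known only through a second-moment bound, the price of ignorance under JEP is $n^{1/3}$ nats up to a logarithmic factor, in every single-encoder network without side information. Under SEP, two-layer successive refinement already has a worst-case price of at least order $\sqrt n$. The two criteria thus differ in whether optimal second-order performance can be attained uniformly without knowing the source.

Several questions remain open. Our upper and lower bounds differ by logarithmic factors. The universal codes are existence results, and we have not addressed their complexity. The conversion also relies on one encoder seeing the entire source, so distributed encoders and decoder side information need further ideas.

## Appendix

### A. Proof of Lemma 5

Take a maximal $(1/n)$-separated subset of $\mathcal X_0$. By volume comparison, it has at most $e^{Cn\log n}$ points. Draw $\lceil2Cn\log n/p\rceil$ independent copies of the random code. By a union bound, for some realization every point of this subset is served with slack $\delta$ by one of the copies. Naming the copy takes $\log(1/p)+O(\log n)$ nats.

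Every $x\in\mathcal X_0$ now has messages for which the residual at decoder $k$ has norm at most $\sqrt{nD_k+\delta}+1/n$. Use (2) to cover this ball by balls of radius $\sqrt{nD_k-1}$, and put the index of a suitable center in the header. For large $n$, this takes at most

$$
n\log\frac{\sqrt{nD_k+\delta}+1/n}{\sqrt{nD_k-1}}+O(\log n)\le\frac{\delta+1}{D_k}+O(\log n)
$$

nats. Summing over $k$ proves the lemma. ∎

### B. Proof of Lemma 6

For $\lambda>1/2$ and $\omega\ge0$, let $\mu$ give mass $1$ to each of $\pm1$ and mass $\omega$ to each of $0,\pm\frac12$. Define the even function

$$
f(z)=\sum_x\mu(x)e^{-\lambda(x-z)^2}.
$$

Its maximizers lie in $[-1,1]$.

When $\omega=0$, we have $\log f(z)=-\lambda z^2+\log\cosh(2\lambda z)+\text{const}$. The maximizers are $\pm a_0$, where $a_0>0$ solves $a_0=\tanh(2\lambda a_0)$. They are nondegenerate, because the slope of $\tanh(2\lambda z)$ at $a_0$ is less than one.

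Consequently, for $\lambda$ in a compact subinterval of $(1/2,\infty)$ and sufficiently small $\omega$, the function $f$ has exactly two global maximizers $\pm a$. Both are nondegenerate, and $a$ is continuous in $(\lambda,\omega)$. Set

$$
P_0(x)=\mu(x)Z(x)/f(a).
$$

This is a symmetric probability distribution, and

$$
\kappa(z):=\mathbb E_0\Big[\frac{e^{-\lambda(X-z)^2}}{Z(X)}\Big]=\frac{f(z)}{f(a)}\le1 .
$$

*Part i).* At $\omega=0$ we have $s=1$ and $d=1-a_0^2$. As $\lambda$ ranges over $(1/2,\infty)$, the latter takes every value in $(0,1)$. For a small fixed $\omega>0$, the intermediate value theorem gives a $\lambda$ with $d/s=D_2/D_1$ and $s>1/2$.

The number $R$ is the average relative entropy between the channel $W_\lambda(z|x)=e^{-\lambda(x-z)^2}/(2Z(x))$ and the uniform law on $\{\pm a\}$. It is therefore positive.

*Part ii).* We have $\jmath(x)=\lambda x^2-\log\cosh(2\lambda ax)+\text{const}$. The function $w\mapsto\log\cosh(2\lambda a\sqrt w)$ is strictly concave. Hence $1$, $x^2$ and $\jmath(x)$ are linearly independent on $\{0,\frac12,1\}$.

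*Part iii).* Let $\varphi$ be the component of $x$ orthogonal to $\tanh(2\lambda ax)$ in $L^2(P_0)$. It is odd. It is nonzero because the two functions are not proportional on $\{\frac12,1\}$. Thus $\mathbb E_0[X\varphi]=\mathbb E_0[\varphi^2]>0$.

Let $b(z)$ be the mean of $\varphi$ under the distribution proportional to $P_0(x)e^{-\lambda(x-z)^2}/Z(x)$. The function $b$ is smooth and bounded, and

$$
b(\pm a)=\mathbb E_0\big[\varphi(X)(1\pm\tanh(2\lambda aX))\big]=0 .
$$

Since the two maxima of $\kappa$ are nondegenerate and $\kappa$ vanishes at infinity,

$$
-\log\kappa(z)\ge c\min\{(|z|-a)^2,1\}.
$$

It follows that $b(z)^2\le-C\log\kappa(z)$ for all $z$. By Hoeffding's lemma, the logarithm of the left side of (12) is at most

$$
\log\kappa(z)+t\,b(z)+\tfrac12t^2\max_x\varphi(x)^2\le\Big(\frac C4+\tfrac12\max_x\varphi(x)^2\Big)t^2 .
$$

This proves (12). ∎

### C. Proof of Lemma 7

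Let $x$ be typical, with type $P_x$. Let $Z_\nu$ and $W_\nu$ denote $Z$ and $W_\lambda$ with $\lambda$ replaced by $\nu$ and $a$ unchanged. Put

$$
F(\nu)=-\mathbb E_{P_x}[\log Z_\nu(X)]-\nu d .
$$

Then $nF(\lambda)=nR+\sqrt nS_2$. The derivative $F'(\nu)$ is the distortion of $W_\nu$ under $P_x$ minus $d$, so $F'(\lambda)=O(n^{-2/5})$. Also, $-F''(\nu)$ is the average conditional variance of the squared error, which is bounded away from zero near $(P_0,\lambda)$.

Hence $F$ has a stationary point $\nu=\lambda+O(n^{-2/5})$, and $F(\nu)=F(\lambda)+O(n^{-4/5})$. At this point $W_\nu$ has distortion $d$, and its average relative entropy from the uniform law is $F(\nu)$.

Round $W_\nu$ to a conditional type. This changes the total distortion and the total relative entropy by $O(1)$. By the standard lower bound on the probability of a conditional type class [28], a uniform word in $\{\pm a\}^n$ lies within squared distance $nd+O(1)$ of $x$ with probability at least

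$$
\exp\{-nR-\sqrt nS_2-O(n^{1/5})\}.
$$

Apply Lemma 5 to the one-decoder random code consisting of this single word. ∎

## References

[1] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.

[2] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, no. 1, 1994.

[3] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 28, no. 6, 1982.

[4] A. No, A. Ingber, and T. Weissman, "Strong successive refinability and rate-distortion-complexity tradeoff," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[5] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order and moderate deviation asymptotics for successive refinement," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[6] V. Kostina and E. Tuncel, "Successive refinement of abstract sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

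[7] "Second-order asymptotics for Gaussian multiple descriptions," arXiv:2612.42492.

[8] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[9] L. Zhou, V. Y. F. Tan, and M. Motani, "Refined asymptotics for rate-distortion using Gaussian codebooks for arbitrary sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, 2019.

[10] L. Bai, Z. Wu, and L. Zhou, "Achievable refined asymptotics for successive refinement using Gaussian codebooks," arXiv:2208.03926.

[11] D. L. Neuhoff, R. M. Gray, and L. D. Davisson, "Fixed rate universal block source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[12] T. Linder, G. Lugosi, and K. Zeger, "Fixed-rate universal lossy source coding and rates of convergence for memoryless sources," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, 1995.

[13] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

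[14] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inf. Theory*, vol. 42, no. 4, 1996.

[15] M. Raginsky, "Joint fixed-rate universal lossy coding and identification of continuous-alphabet memoryless sources," arXiv:cs/0512015.

[16] M. Effros, "Universal multiresolution source codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, 2001.

[17] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481.

[18] J. F. Silva and P. Piantanida, "On universal D-semifaithful coding for memoryless sources with infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] H. Asnani, I. Shomorony, A. S. Avestimehr, and T. Weissman, "Network compression: Worst case analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, 2015.

[20] R. Ahlswede, "Coloring hypergraphs: A new approach to multi-user source coding, II," *J. Combin. Inform. System Sci.*, vol. 5, 1980.

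[21] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, 1985.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[23] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[24] S. Boucheron, A. Garivier, and E. Gassiat, "Coding on countably infinite alphabets," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, 2009.

[25] J. Chow and T. Berger, "Failure of successive refinement for symmetric Gaussian mixtures," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[26] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[28] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.
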